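# A Short Regret Proof for Thompson Sampling under Contextual Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization under contextual uncertainty (BOCU), each decision is made before a random context is revealed. Tay et al. (2024) bounded the Bayesian regret of Thompson sampling for objectives that combine a worst-case expected value over a total variation ball with its derivative in the radius. We give a short proof of their theorem from two observations. First, the derivative is half the difference between a minimum and a quantile, so it is Lipschitz in the function values. Second, if each cell of a discretization is represented by its point of least posterior variance, no estimate on the variation of that variance is required. The proof uses no confidence bounds, optimality conditions or reproducing kernel Hilbert spaces. It gives explicit constants and improves the dependence on the smallest context probability from $p_{\min}^{-1}$ to $p_{\min}^{-1/2}$.

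## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) to maximize an unknown function from few evaluations. When the environment supplies part of the input, the learner must rank decisions by some summary of their possible outcomes. Tay et al. (2024) showed that many such summaries belong to one family of *uncertainty objectives*, formed from the distributionally robust value of a decision and its derivative with respect to the margin. Their main result, their Theorem 4.1, bounds the regret of a Thompson sampling algorithm, TS-BOCU, for the whole family. Its proof builds an upper confidence bound for the derivative from a bilevel optimization problem, and rests on twelve lemmas and an existence proposition.

This paper derives the theorem, under the same assumptions, from two elementary propositions. Proposition 3.1 bounds the change in the objective when the function changes. Proposition 4.2 bounds the difference between the sampled and true functions at all inputs simultaneously. The Cauchy–Schwarz inequality then finishes the proof. Apart from the GP posterior formula, we import only the tail bound on sample path derivatives that defines the constants in the statement.

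**Related work.** The closest analysis to ours is that of Takeno et al. (2024) for Thompson sampling without contexts. Building on Russo & Van Roy (2014), they compare the sampled and true functions at the selected decision (see also Osband et al., 2013), and replace the confidence parameter by a random multiplier with a small second moment. We adopt both ideas. On continuous domains they use a deterministic grid, as in Srinivas et al. (2010), and so need a separate theorem stating that the posterior standard deviation is Lipschitz (Kusakawa et al., 2022). Takeno & Iwazaki (2026) use the same theorem, and Tay et al. (2024) prove a version for the variance. Our choice of representatives removes this step. We have not seen that choice in earlier analyses, and we know of no other proof of the TS-BOCU bound besides the original.

The worst-case expectation over a total variation ball has a known closed form (Jiang & Guan, 2018), which we rederive in an integral version. Its derivative at margin zero appears in Gotoh et al. (2020). Comparing the worst-case distribution with the true one is due to Kirschner et al. (2020). Paria et al. (2019) use Lipschitz continuity to analyze Thompson sampling for monotone scalarizations when every coordinate is observed. Inatsu (2025) analyzes a confidence bound algorithm for general robustness measures, including with uncontrollable contexts. Our use of $p_{\min}$ is in the spirit of that work and of Tay et al. (2024).

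## 2 Preliminaries

Let the decision set $\mathcal X$ be compact and convex, scaled as in Tay et al. (2024) to lie in $[0,1]^m$, and let $\mathcal C\subset\mathbb R^\ell$ be a set of $n$ contexts. For a function $f$ on $\mathcal X\times\mathcal C$, write $\mathbf f(\mathbf x):=(f(\mathbf x,\mathbf c))_{\mathbf c\in\mathcal C}\in\mathbb R^n$. Distributions on $\mathcal C$ are probability vectors. The total variation (TV) distance is $d(\mathbf p,\mathbf q)=\|\mathbf p-\mathbf q\|_1$, the normalization used in the original proof.

Given a *reference distribution* $\mathbf p$ and a *margin* $\epsilon\ge0$, let $\mathcal U(\mathbf p,\epsilon)$ be the set of distributions within TV distance $\epsilon$ of $\mathbf p$. For $\boldsymbol\varphi\in\mathbb R^n$, define

$$
V(\boldsymbol\varphi,\epsilon):=\min_{\mathbf q\in\mathcal U(\mathbf p,\epsilon)}\mathbf q^\top\boldsymbol\varphi,
\qquad
\Delta(\boldsymbol\varphi,\epsilon):=\lim_{\eta\downarrow0}\frac{V(\boldsymbol\varphi,\epsilon+\eta)-V(\boldsymbol\varphi,\epsilon)}{\eta}.
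$$

For weights $\alpha,\beta\ge0$, the uncertainty objective of a decision $\mathbf x$ is $G(\mathbf f(\mathbf x))$, where

$$
G(\boldsymbol\varphi):=\alpha V(\boldsymbol\varphi,\epsilon)+\beta\Delta(\boldsymbol\varphi,\epsilon). \tag{1}
$$

The unknown $f$ is drawn from a centered GP whose kernel $k$ equals $1$ on the diagonal. If $k$ is squared exponential, or Matérn with $\nu>2$, then the sample paths are continuously differentiable in $\mathbf x$, and there are constants $a,b>0$ such that

$$
\mathbb P\Big(\sup_{\mathcal X\times\mathcal C}|\partial f/\partial x_i|>J\Big)\le ae^{-(J/b)^2}
\qquad\text{for all } J>0,\ i\le m \tag{2}
$$

(Ghosal & Roy, 2006; see Srinivas et al., 2010).

## 3 A Lipschitz Bound for First Derivatives

The following proposition contains everything we need about the objective. All proofs appear in Appendix A.

**Proposition 3.1.** *Fix a distribution $\mathbf p$, a margin $\epsilon\ge0$ and vectors $\boldsymbol\varphi,\boldsymbol\psi\in\mathbb R^n$. The derivative $\Delta$ exists, and*

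$$
|V(\boldsymbol\psi,\epsilon)-V(\boldsymbol\varphi,\epsilon)|\le\|\boldsymbol\psi-\boldsymbol\varphi\|_\infty,
\qquad
|\Delta(\boldsymbol\psi,\epsilon)-\Delta(\boldsymbol\varphi,\epsilon)|\le\|\boldsymbol\psi-\boldsymbol\varphi\|_\infty. \tag{3}
$$

*Moreover, for every $\mathbf p^*\in\mathcal U(\mathbf p,\epsilon)$,*

$$
V(\boldsymbol\psi,\epsilon)-V(\boldsymbol\varphi,\epsilon)\le\mathbf p^{*\top}(\boldsymbol\psi-\boldsymbol\varphi)+2\epsilon\|\boldsymbol\varphi\|_\infty. \tag{4}
$$

Intuitively, the adversary moves mass from the best contexts to the worst one. Its marginal gain is half the gap between the minimum and the largest value that still carries mass. The contexts attaining these two values can jump when $\boldsymbol\varphi$ is perturbed, but the values move by no more than the perturbation.

## 4 Regret of Thompson Sampling

Let $\mathcal D_{t-1}$ denote the data from the first $t-1$ iterations. At iteration $t$ the learner holds a reference distribution $\mathbf p_t$ and a margin $\epsilon_t$, both of which may depend on $\mathcal D_{t-1}$. Let $G_t$ be the corresponding function in Equation 1.

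**Algorithm 1** TS-BOCU (Tay et al., 2024). For $t=1,\dots,T$:

1. Draw $\tilde f_t$ from the posterior of $f$ given $\mathcal D_{t-1}$, using fresh randomness.
2. Choose $\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal X}G_t(\tilde{\mathbf f}_t(\mathbf x))$.
3. Receive $\mathbf c_t\sim\mathbf p_t^*$ and $y_t=f(\mathbf x_t,\mathbf c_t)+\xi_t$, and add $(\mathbf x_t,\mathbf c_t,y_t)$ to the data.

The true distributions $\mathbf p_t^*$ are fixed and unknown. The context $\mathbf c_t$ and the noise $\xi_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other, of $f$, and of all earlier draws. Write $\mathbf z=(\mathbf x,\mathbf c)$. The posterior given $\mathcal D_t$ is a GP with variance

$$
\sigma_t^2(\mathbf z)=1-\mathbf k_t(\mathbf z)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(\mathbf z)\in(0,1], \tag{5}
$$

where $\mathbf k_t(\mathbf z):=(k(\mathbf z,\mathbf z_i))_{i\le t}$ and $\mathbf K_t:=(k(\mathbf z_i,\mathbf z_j))_{i,j\le t}$.

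### 4.1 Theoretical Analysis

The quantity to be bounded is

$$
\mathrm{BayesRegret}(T):=\sum_{t=1}^T\mathbb E\Big[\max_{\mathbf x\in\mathcal X}G_t(\mathbf f(\mathbf x))-G_t(\mathbf f(\mathbf x_t))\Big].
$$

We keep the notation of the original statement:

$$
\gamma_T:=\max_{\mathbf z_1,\dots,\mathbf z_T}\tfrac12\ln|\mathbf I+\sigma^{-2}\mathbf K_T|,\quad
B:=\max_{\mathbf x\in\mathcal X}\|\mathbf f(\mathbf x)\|_2,\quad
A_1:=\frac1{\ln(1+\sigma^{-2})},\quad
\tau_T:=T^2mab.
$$

**Theorem 4.1.** *Suppose that:*

1. *$k$ is squared exponential, or Matérn with $\nu>2$;*
2. *the uncertainty sets are TV balls;*
3. *at each iteration $t\le T$, (a) $\mathbf p_t^*\in\mathcal U(\mathbf p_t,\epsilon_t)$, and (b) every entry of $\mathbf p_t^*$ is at least $p_{\min}>0$.*

*Then, for every integer $r\ge1$, Algorithm 1 satisfies*

$$
\mathrm{BayesRegret}(T)\le4\Big(\alpha+\frac{\beta}{\sqrt{p_{\min}}}\Big)\sqrt{TA_1\gamma_T\ln(2nr^m)}+2\alpha\sum_{t=1}^T\mathbb E[B\epsilon_t]+(\alpha+\beta)\frac{\sqrt\pi\,mabT}{r}. \tag{6}
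$$

*In particular, once $T\ge2$ and $\tau_T\ge1$,*

$$
\mathrm{BayesRegret}(T)\le8\Big(\alpha+\frac{\beta}{\sqrt{p_{\min}}}\Big)\sqrt{TA_1\gamma_T\ln(T^2\tau_T^mn)}+2\alpha\sum_{t=1}^T\mathbb E[B\epsilon_t]. \tag{7}
$$

With $\Lambda_T:=\ln(T^2\tau_T^mn)$ and a further kernel-dependent constant $A_2\ge0$, the bound of Tay et al. (2024) is

$$
\mathcal O\Big(\alpha\Big(\sqrt{T(A_1\gamma_T+A_2)\Lambda_T}+\sum_{t=1}^T\mathbb E[B\epsilon_t]\Big)+\beta\Big(\sqrt{\Lambda_T}+\sqrt{\ln n}+p_{\min}^{-1}\sqrt{T(A_1\gamma_T+A_2)\Lambda_T}\Big)\Big),
$$

where we read their $\tau_t$ at $t=T$. Since $p_{\min}\le1$, Equation 7 implies this bound term by term.

The probabilistic input to the proof is one inequality that holds at all inputs at once. It can therefore be evaluated at decisions and contexts that depend on $f$ and $\tilde f_t$.

**Proposition 4.2.** *Under Assumption 1, for all integers $t,r\ge1$ there are random variables $Z_t,W_t\ge0$ with $\mathbb E[Z_t^2]\le8\ln(2nr^m)$ and $\mathbb E[W_t]\le\sqrt\pi\,mab/r$ such that, almost surely,*

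$$
|\tilde f_t(\mathbf z)-f(\mathbf z)|\le Z_t\,\sigma_{t-1}(\mathbf z)+W_t\qquad\text{for all }\mathbf z\in\mathcal X\times\mathcal C. \tag{8}
$$

**Why the proof is shorter.** Table 1 accounts for each supporting result in the original proof. Equation 3 lets us work with the Gaussian difference $\tilde f_t-f$, so the objective needs neither a confidence bound nor a discretization of its own. The saving in the fourth row also applies to the analysis of Takeno et al. (2024). A deterministic grid point may have a larger posterior variance than the nearby query, and the excess must be estimated. A representative of least variance has no excess, which is also why $A_2$ disappears.

Table 1: The supporting results of Tay et al. (2024), in their numbering, and what replaces them.

| Original step | Here |
|---|---|
| Existence, failure probability and size of the derivative confidence bound (Proposition 4.2, Lemmas A.4–A.5) | Not needed |
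| KKT solution of the TV problem and comparison of indices (Lemmas A.11–A.13) | One integral identity |
| Discretization errors of the value, the derivative and $f$ (Lemmas A.6–A.8) | The term $W_t$ |
| Lipschitz bound for the posterior variance (Lemmas A.9–A.10) | Not needed |
| Separate regret sums for the value and the derivative (Lemmas A.1, A.3) | One sum |

**Sublinear regret with fixed margins.** The term $\sum_t\mathbb E[B\epsilon_t]$ grows linearly when the margin is a positive constant. Changing one line of the proof (Remark A.1) removes both this term and Assumption 3(a), and gives

$$
\mathrm{BayesRegret}(T)\le8(\alpha+\beta)\sqrt{TA_1\gamma_T\Lambda_T/p_{\min}} \tag{9}
$$

for $T\ge2$ and $\tau_T\ge1$. The regret is thus sublinear for arbitrary margins whenever $\gamma_T\ln T=o(T)$.

## 5 Conclusion

The regret bound for TS-BOCU follows from the Lipschitz continuity of the objective and a uniform bound on the error of a posterior sample. The TV distance enters only through Proposition 3.1. Equation 9 therefore extends, up to the Lipschitz constant, to any distance for which $\Delta$ is Lipschitz in the function values, uniformly over the reference distributions and margins used. We leave open which other distances have this property.

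## A Proofs

### A.1 Proof of Proposition 3.1

*Proof.* Let $M(\boldsymbol\varphi):=\min_i\varphi_i$ and $\mathbf q(\boldsymbol\varphi>u):=\sum_{i:\varphi_i>u}q_i$. Every $\mathbf q\in\mathcal U(\mathbf p,\epsilon)$ satisfies

$$
\mathbf q(\boldsymbol\varphi>u)\ge\big(\mathbf p(\boldsymbol\varphi>u)-\epsilon/2\big)_+ .
$$

One such $\mathbf q$ attains equality for all $u\ge M(\boldsymbol\varphi)$: remove total mass $\min(\epsilon/2,1)$ from $\mathbf p$ in decreasing order of $\varphi_i$, and place it on an index attaining the minimum. Since $\mathbf q^\top\boldsymbol\varphi=M(\boldsymbol\varphi)+\int_{M(\boldsymbol\varphi)}^\infty\mathbf q(\boldsymbol\varphi>u)\,du$, we obtain

$$
V(\boldsymbol\varphi,\epsilon)=M(\boldsymbol\varphi)+\int_{M(\boldsymbol\varphi)}^\infty\big(\mathbf p(\boldsymbol\varphi>u)-\epsilon/2\big)_+\,du.
$$

This integral is a finite sum over the gaps between consecutive values of $\boldsymbol\varphi$. Differentiating each term from the right in $\epsilon$ gives

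$$
\Delta(\boldsymbol\varphi,\epsilon)=-\frac12\int_{M(\boldsymbol\varphi)}^\infty\mathbb 1\big[\mathbf p(\boldsymbol\varphi>u)>\epsilon/2\big]\,du=\frac{M(\boldsymbol\varphi)-Q(\boldsymbol\varphi)}2,
$$

where $Q(\boldsymbol\varphi):=\inf\{u\ge M(\boldsymbol\varphi):\mathbf p(\boldsymbol\varphi>u)\le\epsilon/2\}$.

Each $F\in\{M,Q,V(\cdot,\epsilon)\}$ is nondecreasing in every coordinate and satisfies $F(\boldsymbol\varphi+\eta\mathbf 1)=F(\boldsymbol\varphi)+\eta$. (For $Q$, raising $\boldsymbol\varphi$ shrinks the set in the infimum.) Such maps are $1$-Lipschitz by a standard argument (Crandall & Tartar, 1980): for $\eta=\|\boldsymbol\psi-\boldsymbol\varphi\|_\infty$, we have $F(\boldsymbol\psi)\le F(\boldsymbol\varphi+\eta\mathbf 1)=F(\boldsymbol\varphi)+\eta$, and symmetrically. This proves Equation 3.

For Equation 4, let $\mathbf q$ attain $V(\boldsymbol\varphi,\epsilon)$. Then $\|\mathbf p^*-\mathbf q\|_1\le2\epsilon$, and $V(\boldsymbol\psi,\epsilon)\le\mathbf p^{*\top}\boldsymbol\psi$, so

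$$
V(\boldsymbol\psi,\epsilon)-V(\boldsymbol\varphi,\epsilon)\le\mathbf p^{*\top}(\boldsymbol\psi-\boldsymbol\varphi)+(\mathbf p^*-\mathbf q)^\top\boldsymbol\varphi\le\mathbf p^{*\top}(\boldsymbol\psi-\boldsymbol\varphi)+2\epsilon\|\boldsymbol\varphi\|_\infty.\qquad\square
$$

### A.2 Proof of Theorem 4.1

*Proof.* By Equations 2 and 3 and $G_t(\mathbf 0)=0$, the maxima below are attained and the objective values are integrable. Define

$$
\mathbf e_t:=\tilde{\mathbf f}_t(\mathbf x_t)-\mathbf f(\mathbf x_t),\qquad
s_t:=\Big(\sum_{\mathbf c\in\mathcal C}p^*_{t,\mathbf c}\,\sigma_{t-1}^2(\mathbf x_t,\mathbf c)\Big)^{1/2}.
$$

The $\mathbf p_t^*$-average of $\sigma_{t-1}(\mathbf x_t,\cdot)$ is at most $s_t$ by Jensen's inequality, and its maximum is at most $s_t/\sqrt{p_{\min}}$ by Assumption 3(b). Hence

$$
\begin{aligned}
\mathbb E\Big[\max_{\mathbf x}G_t(\mathbf f(\mathbf x))-G_t(\mathbf f(\mathbf x_t))\Big]
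&\overset{(i)}=\mathbb E\big[G_t(\tilde{\mathbf f}_t(\mathbf x_t))-G_t(\mathbf f(\mathbf x_t))\big]\\
&\overset{(ii)}\le\mathbb E\big[\alpha\,\mathbf p_t^{*\top}\mathbf e_t+2\alpha B\epsilon_t+\beta\|\mathbf e_t\|_\infty\big]\\
&\overset{(iii)}\le\Big(\alpha+\frac\beta{\sqrt{p_{\min}}}\Big)\mathbb E[Z_ts_t]+2\alpha\,\mathbb E[B\epsilon_t]+(\alpha+\beta)\mathbb E[W_t].
\end{aligned} \tag{10}
$$

Step $(i)$ holds because, given $\mathcal D_{t-1}$, the map $G_t$ is fixed and $f,\tilde f_t$ have the same law, while $\mathbf x_t$ maximizes $G_t(\tilde{\mathbf f}_t(\cdot))$. Step $(ii)$ applies Equation 4 to $V$, using Assumption 3(a), and Equation 3 to $\Delta$. Step $(iii)$ applies Equation 8.

Next we use the information gain calculation of Srinivas et al. (2010):

$$
\sum_{t=1}^T\mathbb E[s_t^2]
\overset{(iv)}=\mathbb E\sum_{t=1}^T\sigma_{t-1}^2(\mathbf z_t)
\overset{(v)}\le A_1\,\mathbb E\sum_{t=1}^T\ln\big(1+\sigma^{-2}\sigma_{t-1}^2(\mathbf z_t)\big)
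\overset{(vi)}=A_1\,\mathbb E\ln|\mathbf I+\sigma^{-2}\mathbf K_T|\le2A_1\gamma_T.
$$

Step $(iv)$ holds because $\mathbf c_t\sim\mathbf p_t^*$ is independent of $(\mathcal D_{t-1},\mathbf x_t)$. Step $(v)$ is the concavity bound $u\le A_1\ln(1+\sigma^{-2}u)$ on $[0,1]$. Step $(vi)$ telescopes, since Equation 5 and the Schur complement formula give $|\mathbf I+\sigma^{-2}\mathbf K_t|=|\mathbf I+\sigma^{-2}\mathbf K_{t-1}|\,(1+\sigma^{-2}\sigma_{t-1}^2(\mathbf z_t))$.

By the Cauchy–Schwarz inequality and Proposition 4.2,

$$
\sum_{t=1}^T\mathbb E[Z_ts_t]\le\sqrt{8T\ln(2nr^m)\cdot2A_1\gamma_T}=4\sqrt{TA_1\gamma_T\ln(2nr^m)}.
$$

Summing Equation 10 over $t$ now gives Equation 6.

For Equation 7, take $r=\lfloor\tau_T\rfloor\ge\tau_T/2$, so that $2nr^m\le T^2\tau_T^mn$. The last term of Equation 6 is then at most $(\alpha+\beta)\sqrt\pi$. The first term is larger, being at least $4(\alpha+\beta)\sqrt{\ln2}$ because $T\ge2$ and $A_1\gamma_T\ge A_1\gamma_1=1/2$. Doubling it gives Equation 7. $\square$

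**Remark A.1.** *If step $(ii)$ applies Equation 3 to $V$ as well, its right side becomes $(\alpha+\beta)\mathbb E\|\mathbf e_t\|_\infty$, and Assumption 3(a) is not used. The remaining steps then give Equation 9.*

### A.3 Proof of Proposition 4.2

*Proof.* Cover $[0,1]^m$ by $r^m$ closed cubes $S$ of side $1/r$, and call each nonempty set $(S\cap\mathcal X)\times\{\mathbf c\}$ a *cell*. There are at most $nr^m$ cells, each compact and convex. In cell $j$, let $\mathbf w_j$ be the lexicographically first minimizer of the continuous function $\sigma_{t-1}$. With $h:=\tilde f_t-f$, define

$$
\zeta_j:=\frac{h(\mathbf w_j)}{\sigma_{t-1}(\mathbf w_j)},\qquad
Z_t:=\max_j|\zeta_j|,\qquad
W_t:=\frac1r\sum_{i=1}^m\sup_{\mathcal X\times\mathcal C}\Big|\frac{\partial h}{\partial x_i}\Big|.
$$

For $\mathbf z$ in cell $j$, the mean value theorem and the choice of $\mathbf w_j$ give Equation 8:

$$
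|h(\mathbf z)|\le|h(\mathbf w_j)|+W_t\le Z_t\,\sigma_{t-1}(\mathbf w_j)+W_t\le Z_t\,\sigma_{t-1}(\mathbf z)+W_t.
$$

Given $\mathcal D_{t-1}$, the points $\mathbf w_j$ are fixed and $f,\tilde f_t$ are independent draws from the same GP. Each $\zeta_j$ is therefore $\mathcal N(0,2)$, and Jensen's inequality gives

$$
\exp\big(\mathbb E[Z_t^2]/8\big)\le\mathbb E\big[e^{Z_t^2/8}\big]\le\sum_j\mathbb E\big[e^{\zeta_j^2/8}\big]\le\sqrt2\,nr^m.
$$

Thus $\mathbb E[Z_t^2]\le8\ln(2nr^m)$. Finally, the unconditional law of $\tilde f_t$ is the prior, so Equation 2 applies to both $f$ and $\tilde f_t$. By the triangle inequality,

$$
\mathbb E[W_t]\le\frac{2m}r\int_0^\infty ae^{-(J/b)^2}\,dJ=\frac{\sqrt\pi\,mab}r.\qquad\square
$$
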